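# The Worst-Case Number of Steps of Altăr's Algorithm for the Optimum Use of an Investment Fund

Claude

*Autonomous unpublished manuscript*

*For $m$ production centres with arbitrary specific investments and $n\ge m$ users, Altăr's algorithm with lexicographic tie-breaking stops after at most $(cn/m)^{\lfloor m/2\rfloor}$ steps, where $c$ is an absolute constant. For $n\ge 6m$ only the value of $c$ can be improved. Further bounds are given for several funds and for randomly perturbed capacities.*

A planner dividing an investment fund among the centres of a branch seldom knows its final size. It is therefore useful to know the least production and transportation cost for every size of the fund.

Altăr [1] gave an algorithm which supplies this information. It starts from the cheapest plan and lowers the investment step by step. His main theorem (Theorem 2.2 of [1]) states that every plan met on the way is optimum for the fund it uses. He concludes that finitely many steps suffice, but gives no bound on their number.

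The present paper replaces this conclusion by the following results, in which ties are broken lexicographically.

— For $n\ge m\ge2$ there are at most $(10^5n/m)^{\lfloor m/2\rfloor}$ steps, whatever the data. For $n\ge6m$ some data require $(n/5m)^{\lfloor m/2\rfloor}$ steps. For fixed $m$ the worst case thus has the exact order $n^{\lfloor m/2\rfloor}$, whereas the best upper bound known to us was $O(n^{m-1})$.

— With $k$ funds and fixed $m$, the optimum cost, as a function of the funds, has $O(n^{2km/(2k+1)})$ corners. If the centres have only $r\le m$ different investment vectors, it has $O(n^{m-\lceil m/r\rceil})$ corners. The latter order is attained with $r-1$ funds, for every $r\ge2$.

— Suppose that the capacities alone are random, independent and uniform on intervals of length $\sigma$, and that their sum always exceeds the total requirement and is at most $A$. Then the expected number of steps for one fund is at most $2m^3nA/\sigma$.

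The first part states the problem and reviews earlier work. The second part contains the algorithm and the proofs, and the third a numerical example.

## 1. SETTING THE PROBLEM

We use the following notation:

$m\ge2$ — number of centres, with index $i$;

$n$ — number of users, with index $j$;

$a_i>0$, $b_j>0$ — capacities and requirements, with $\sum a_i>\sum b_j$;

$C_{ij}$ — unit cost of supplying user $j$ from centre $i$;

$e_i$ — specific investment at centre $i$;

$I$ — size of the fund.

All data are real numbers. A *plan* is a matrix $x$ satisfying

$$x_{ij}\ge0,\qquad \sum_i x_{ij}=b_j,\qquad X_i:=\sum_j x_{ij}\le a_i. \tag{1.1}$$

Its cost is $Z(x)=\sum C_{ij}x_{ij}$ and its investment is $J(x)=\sum e_iX_i$. Model A of [1] asks for

$$z(I)=\min\{Z(x): x\text{ a plan},\ J(x)\le I\}. \tag{1.2}$$

The function $z$ is convex and piecewise linear. Let $N$ be the number of its pieces of negative slope. Equivalently, $N$ is the number of positive break points of the concave function

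$$\varphi(\lambda)=\min_x\,[Z(x)+\lambda J(x)]. \tag{1.3}$$

With $k$ funds, $e_i$, $J$, $I$ and $\lambda$ become vectors in $\mathbb R^k$. We denote by $K$ the number of linear pieces of $\varphi$ on the positive orthant. These pieces correspond to the corners of $z$, and for one fund $K=N+1$.

For a single value of $I$, model A can be solved in strongly polynomial time [2], as can now every linear program [3]. Those methods do not trace the whole function $z$. Altăr's algorithm does, being a form of the parametric method of Gass and Saaty [4].

Zadeh [5], Carstensen [6] and Ruhe [7] showed that parametric network problems can have superpolynomially, and even exponentially, many break points. For fixed $m$, the only upper bound known to us is $O(n^{m-1})$. It follows by counting paths or, for any number of funds, from the cell counts of Develin and Sturmfels [8]. Brunsch et al. [9] proved a polynomial expected bound for the successive shortest path algorithm, which corresponds to two distinct values of $e_i$, when all the costs are random.

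Several ideas below come from earlier work. The lower bound develops Zadeh's construction of layers with rapidly decreasing flows. Charging a step to the smaller of two sides recalls Seidel's proof of the asymptotic upper bound theorem [10]. Identifying a forest by its degrees is familiar from Postnikov [11]. The proof of Theorem 2.4 adapts the reconstruction argument of [9] from costs to capacities. The main new step is Lemma 2.4, which deals with any number of different specific investments.

## 2. COMPUTATION ALGORITHM AND THE NUMBER OF ITS STEPS

We regard a cell $(i,j)$ as an edge joining centre $i$ to user $j$. There is one fund unless otherwise stated.

**Definition 2.1.** A *connecting path* from centre $s$ to centre $t$ is a simple path $s=i_0,j_0,i_1,\dots,j_{h-1},i_h=t$ with $h\ge1$. Its *length* is $\sum_l(C_{i_{l+1}j_l}-C_{i_lj_l})$. When $e_s>e_t$, its *ratio* is its length divided by $e_s-e_t$.

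The path is *available* at $x$ if $X_t<a_t$ and all $x_{i_lj_l}>0$. To *shift* an amount along it means to subtract that amount from the cells $(i_l,j_l)$ and add it to the cells $(i_{l+1},j_l)$. Length and availability of cycles are defined likewise, without the capacity condition.

The algorithm of [1] starts from a plan of least cost. While $J(x)>I$, it chooses an available path with $e_s>e_t$ and least ratio. It shifts along this path until the path ceases to be available or $J(x)=I$. This is one *step*.

**Definition 2.2.** The data are in *general position* if:

(a) $\sum_{i\in S}a_i\ne\sum_{j\in U}b_j$, unless $S$ and $U$ are both empty;

(b) no cycle or connecting path has length zero, and different paths with $e_s>e_t$ have different ratios.

Breaking ties *lexicographically* means using the costs $C_{ij}+\varepsilon^{(i-1)n+j}$, with $\varepsilon>0$ sufficiently small, for the starting plan and for all steps. This ensures (b). Letting $\varepsilon\to0$ shows that the resulting plans are optimum for the original costs as well.

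A sufficiently small change of the costs and increase of the capacities cannot reduce $K$. Indeed, choose a point inside each linear piece of $\varphi$. The perturbed concave functions converge to $\varphi$, so their supergradients at these points converge to the distinct gradients of $\varphi$. We may therefore perturb the data when proving upper bounds.

We first recall Altăr's theorem, with a short proof.

**Lemma 2.1.** *Every plan $x$ produced by the algorithm is optimum for the fund $J(x)$. Under (b) there are at most $N$ steps. For the least feasible fund there are at least $N$ steps, however ties are broken.*

*Proof.* For any plan $x'$, the difference $x'-x$ is a nonnegative combination of paths and cycles available at $x$. Hence $x$ minimizes $Z+\lambda J$ exactly when every available cycle has nonnegative length and every available path has length at least $\lambda(e_s-e_t)$.

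Suppose this holds for some $\lambda\ge0$, as it does initially for $\lambda=0$. Then the least ratio $\Delta$ is at least $\lambda$, and the same inequalities hold with $\Delta$ in place of $\lambda$. All plans on the next step therefore minimize $Z+\Delta J$, and so are optimum for their own investment. In particular, the step stays within one linear piece of $z$, of slope $-\Delta$.

Under (b), the chosen path is the only one of ratio $\Delta$, and it is unavailable at the following step. The successive ratios are thus positive and strictly increasing. ∎

**Definition 2.3.** Let $\pi\in\mathbb R^m$. By linear programming duality, a plan minimizes $Z+\sum\pi_iX_i$ exactly when there are *prices* $p_i\ge\pi_i$ such that

$$X_i<a_i\ \Rightarrow\ p_i=\pi_i,\qquad x_{ij}>0\ \Rightarrow\ C_{ij}+p_i=v_j:=\min_u\,(C_{uj}+p_u). \tag{2.1}$$

The same prices then serve for every optimum plan. A cell with $C_{ij}+p_i=v_j$ is *tight*, and a centre with $p_i=\pi_i$ is *free*. For one fund we take $\pi=\lambda e$ and allow all real $\lambda$.

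**Lemma 2.2.** *Under (b), the tight cells form a forest containing at most one path between two free centres. Such a path, suitably oriented, has ratio $\lambda$. The optimum plans form a point or a segment obtained by shifting along that path.*

*Proof.* A tight cycle has length zero. A tight path from $s$ to $t$ has length $p_s-p_t$, which equals $\lambda(e_s-e_t)$ when both ends are free. Condition (b) gives the first two assertions.

The difference of two optimum plans is supported on tight cells. Its column sums vanish, as do its row sums at centres that are not free. It is therefore a combination of tight cycles and tight paths between free centres. ∎

Under (a), the positive cells of a vertex of (1.1) form a forest on all centres and users, and every tree has exactly one centre with spare capacity. There is at most one because the plan is a vertex, and at least one by (a). We call this centre the *root*.

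While that vertex is optimum, (2.1) gives

$$p_i=\pi_{\operatorname{root}(i)}+\text{a constant determined by the path from }i\text{ to its root}. \tag{2.2}$$

Consequently the prices are unique and depend continuously on $\pi$.

Now assume general position. Call $\lambda$ *ordinary* if it is not the ratio of a path. At a break point of $\varphi$, the optimum plan is shifted along one path from a centre $s$ to a centre $t$, with $e_s>e_t$. We call this a *transition*.

**Lemma 2.3.** *At an ordinary $\lambda$ the optimum plan is unique, its positive cells are the tight cells, and its roots are the free centres. Just before a transition, $t$ is a root and one of the following holds:*

*1) $s$ belongs to the tree of $t$, and the path lies in that tree;*

*2) $s$ is a root, and the path lies in the trees of $s$ and $t$, except for one "entering" cell $(i,j)$ with $j$ in the tree of $s$ and $i$ in the tree of $t$.*

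*The transition neither changes nor creates a tree with a root other than $s$ or $t$.*

*Proof.* An additional tight cell or free centre would produce a tight cycle or a tight path between free centres. At an ordinary $\lambda$ this contradicts Lemma 2.2.

At a transition $X_t$ increases, so $t$ was a root. The path cannot meet a tree with a third root, since there would then be a second tight path between free centres. It passes between the trees of $s$ and $t$ at most once, because the tight cells form a forest. The cell by which it passes was empty, so it is one of the cells that increase. Finally, only cells of the path and the totals $X_s,X_t$ change. ∎

Let $E_1>\dots>E_\nu$ be the distinct specific investments. A tree, together with its centres and users, has *level* $h$ if its root has specific investment $E_h$. By (2.2), its prices have slope $E_h$ in $\lambda$. A transition *touches* the two levels corresponding to $e_s$ and $e_t$. It leaves the trees of every other level unchanged.

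**Definition 2.4.** Let $\lambda$ be ordinary. For each level $h$, consider the first transition after $\lambda$ which touches it, if there is one. If that transition has an entering cell whose user has level $h$, we *mark* this user.

The *upper record of order $l$* at $\lambda$ consists of:

— the number $l$;

— the set $S$ of centres of levels $1,\dots,l$, with the roots indicated;

— the set $U$ of those users of these levels which are marked or are supplied by at least two centres;

— the tight cells of the users in $U$.

A tree with $u$ centres has at most $u-1$ users supplied by several centres. Each nonempty level has at most one marked user. Hence

$$|U|\le|S|. \tag{2.3}$$

**Lemma 2.4.** *If two ordinary values $\lambda<\lambda'$ have the same upper record of order $l$, then no transition between them touches any of the levels $1,\dots,l$.*

*Proof.* Suppose otherwise, and let $h\le l$ be the smallest index of a level touched in $(\lambda,\lambda')$. Take the first transition in this interval which touches level $h$. Let it occur at $\mu$ and go from $s$ to $t$. By the choice of $h$, we have $e_s=E_h$.

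The trees of levels $1,\dots,h-1$ do not change on $[\lambda,\lambda']$. The price of a centre outside these trees therefore always has slope at most $E_h$. Thus

$$p_i(\tau)-\tau E_h\ \text{ is nonincreasing on }[\lambda,\lambda']\text{ for every such centre } i. \tag{2.4}$$

If $i$ has level $h$ at $\lambda$, the record contains its path to the root. By (2.2), the function in (2.4) has equal values at $\lambda$ and $\lambda'$, and so is constant.

In case 1 of Lemma 2.3, the centre $s$ lies in the tree of $t$ just before $\mu$, so (2.4) applies to it. It is not a root at $\lambda$, because level $h$ is unchanged between $\lambda$ and $\mu$. But $p_s(\mu)=\mu E_h$, whence $p_s(\lambda')\le\lambda'E_h$. Thus $s$ is free at $\lambda'$ and is a root of level $h$ there. This contradicts the equality of the records.

In case 2, let $(i,j)$ be the entering cell. The user $j$ is marked at $\lambda$, so it has the same tight cells at $\lambda$ and $\lambda'$. These do not include $(i,j)$. Let $(i',j)$ be one of them; then $i'$ has level $h$.

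At $\mu$ both $(i,j)$ and $(i',j)$ are tight. On $[\mu,\lambda']$ the price $p_{i'}$ has slope $E_h$, while $p_i$ has slope at most $E_h$. At $\lambda'$ we therefore have

$$C_{ij}+p_i\le C_{i'j}+p_{i'}=v_j .$$

Thus $(i,j)$ is tight at $\lambda'$, again a contradiction. ∎

Replacing $(e,\lambda)$ by $(-e,-\lambda)$ preserves the plans, the prices and general position. It reverses the order of the levels and of the transitions. Definition 2.4 then gives a *lower record* for the levels $l+1,\dots,\nu$. Both (2.3) and Lemma 2.4 hold for it, with these levels in place of $1,\dots,l$.

**Theorem 2.1 (fundamental).** *Let $d=\lfloor m/2\rfloor$. For arbitrary data, both $N$ and the number of steps with lexicographic tie-breaking are at most*

$$2m\cdot3^m\cdot64^d\sum_{u=0}^{d}\binom nu. \tag{2.5}$$

*For $n\ge m$ this is at most $(10^5n/m)^d$.*

*Proof.* By Lemma 2.1 and the remark on perturbation, it suffices to count transitions in general position.

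Consider a transition from $s$ to $t$, with $e_s=E_l$. Choose an ordinary $\lambda$ just before it. At $\lambda$, the levels $1,\dots,l$ and the levels $l+1,\dots,\nu$ divide the centres into two sides. One side has at most $d$ centres. Assign to the transition the name of that side and its upper or lower record.

The transition touches a level on each side. By Lemma 2.4, no later transition can be assigned the same record. It remains to count the records.

There are at most $2m$ choices of the side and of $l$, and at most $3^m$ choices of $S$ with its roots. By (2.3), there are at most $\sum_{u\le d}\binom nu$ choices of $U$.

Given $S$ and $U$, the recorded cells are determined by their degrees at the vertices of $S\cup U$. To see this, let two such sets $G,G'$, with prices $(p,v)$ and $(p',v')$, have equal degrees. Then

$$\sum_{G'}(C_{ij}+p_i-v_j)+\sum_{G}(C_{ij}+p'_i-v'_j)=\sum_{G}(C_{ij}+p_i-v_j)+\sum_{G'}(C_{ij}+p'_i-v'_j)=0 .$$

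Every term on the left is nonnegative, so all vanish. Hence $G'\subseteq G$ and $G\subseteq G'$.

The recorded forest has at most $2d$ vertices, and its degrees sum to at most $4d$. There are at most $\binom{6d}{2d}\le64^d$ such degree sequences. This proves (2.5).

Finally, $m\le3d$ gives $2m\cdot3^m\le162^d$. For $n\ge m$, the sum in (2.5) is at most $(3n/d)^d\le(9n/m)^d$. Since $162\cdot64\cdot9<10^5$, the last assertion follows. ∎

**Corollary 2.1.** *For fixed $m$, given the lexicographic starting plan, the whole function $z$ can be computed in $O(n^{\lfloor m/2\rfloor}\log n)$ arithmetic operations and comparisons.*

*Proof.* For each ordered pair of centres $(i,u)$, keep in a heap the differences $C_{uj}-C_{ij}$ with $x_{ij}>0$. A shortest path computation on the $m$ centres, using the heap minima, gives the path of least ratio. Each step changes $O(m^2)$ heap entries. ∎

We now show that the exponent cannot be lowered. The same construction covers several funds.

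**Theorem 2.2.**

*1) For $m\ge2$ and $n\ge6m$, there are data with one fund for which $N\ge(n/5m)^{\lfloor m/2\rfloor}$.*

*2) For fixed $2\le r\le m$, there are data with $r-1$ funds and $r$ different vectors $e_i$ for which $K=\Omega(n^{m-\lceil m/r\rceil})$.*

*Proof.* Write $m=rL+\rho$ with $1\le\rho\le r$. Let $Q\ge1$ be an integer, and put

$$q=2Q+1,\qquad D_L=q,\qquad D_{\ell-1}=(2Qr+1)D_\ell,\qquad M=2D_0 .$$

Arrange the centres $(\ell,g)$ in layers $\ell=0,\dots,L$. The last layer has $\rho$ centres and every other layer has $r$. For $g=2,\dots,r$, fund $g$ is used only by centre $(0,g)$, with specific investment 1.

The users are of two kinds.

— For every centre $(\ell,g)$ with $\ell\ge1$, every $h\in\{1,\dots,r\}$ and every integer $u$ with $|u|\le Q$, there is a user $(\ell,g,h,u)$ of layer $\ell$. Its requirement is $w_\ell$. Its cost is $0$ at $(\ell,g)$ and $(ru+h-g)D_\ell$ at $(\ell-1,h)$.

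— For $2\le g\le\rho$ and $1\le u\le q-1$, there is a user $(g,u)$ of layer $L+1$. Its requirement is 1. Its cost is $0$ at $(L,g)$ and $u$ at $(L,1)$.

Add a surcharge $2M$ to all costs of centre $(0,1)$, and $M$ to all costs of the other centres of layer 0. Give the unlisted cells costs so large that they are not tight at any of the prices used below. All costs can be made positive by adding a common constant.

Choose $w_\ell$ greater than twice the total requirement of layer $\ell+1$. For $\ell\ge1$, give centre $(\ell,g)$ the capacity

$$\left(rQ+r-g+\tfrac12\right)w_\ell. \tag{2.6}$$

Give each centre of layer 0 a capacity exceeding the total requirement.

Now choose any integers $t_g\in\{0,\dots,q-1\}$ for $2\le g\le\rho$. For each $\ell=1,\dots,L$, choose any vector $\kappa^\ell\in\{-Q,\dots,Q\}^r$ whose entries sum to zero. Put $y_{L,g}=t_g+\frac12$ for $2\le g\le\rho$, and $y_{L,g}=0$ for the other $g\le r$. Define

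$$y_{\ell-1,h}=y_{\ell,h}-rD_\ell\,\kappa^\ell_h .$$

Downward induction gives $|y_{\ell,g}|<D_\ell$ and $|y_{\ell,g}-y_{\ell,h}|<D_\ell$.

Take the positive multipliers $\lambda_g=M+y_{0,g}-y_{0,1}$, and let the centres of layer 0 be free. Including its surcharge, the price of $(0,g)$ is then $2M+y_{0,g}-y_{0,1}$. For $\ell\ge1$, give $(\ell,g)$ the positive price $2M+y_{\ell,g}-y_{0,1}$.

For user $(\ell,g,h,u)$, cost plus price at $(\ell-1,h)$ exceeds that at $(\ell,g)$ by

$$y_{\ell,h}-y_{\ell,g}+D_\ell\,[\,r(u-\kappa^\ell_h)+h-g\,].$$

This vanishes when $h=g$ and $u=\kappa_g^\ell$. In every other case it has the sign of the nonzero integer in brackets. Thus one of the layer-$\ell$ users of $(\ell,g)$ is indifferent, and the number which strictly prefer this centre is

$$\sum_h(Q-\kappa^\ell_h)+r-g=rQ+r-g .$$

A user $(g,u)$ strictly prefers $(L,g)$ if $u>t_g$, and strictly prefers $(L,1)$ otherwise.

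Supply each user having a strict preference from its preferred centre. Centre $(\ell,g)$ delivers less than $w_\ell/2$ to layer $\ell+1$. By (2.6), it is filled by supplying between $0$ and $w_\ell/2$ to its indifferent user, whose remaining requirement comes from $(\ell-1,g)$. Working from layer $L$ down to layer 1 determines these amounts uniquely.

The resulting plan is the only one satisfying (2.1) with these prices. It is therefore the unique optimum for the chosen multipliers. Different choices of $t$ and $\kappa$ give different plans. They also give different linear pieces of $\varphi$, since plans defining the same piece would be optimum at the same points.

For $r=2$, put $d=L+\rho-1=\lfloor m/2\rfloor$. There are $q^d$ choices and at most $4qd$ users. Take for $q$ the largest odd integer not exceeding $n/(4d)$. Then $q\ge3$ and $q>3n/(20d)$, so

$$N\ge q^d-1\ge(2q/3)^d\ge(n/5m)^d .$$

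For general fixed $r$, there are $\Omega(q^{r-1})$ choices of each $\kappa^\ell$, and $O(q)$ users. The resulting exponent is $L(r-1)+\rho-1=m-\lceil m/r\rceil$.

In both cases the number of users is brought up to $n$ by adding users whose only usable centre is $(0,1)$. ∎

For several funds the levels have no natural order, and another kind of record is needed.

**Lemma 2.5.** *Fix $m$ and divide the centres into $r$ groups. Assume (a), and let the $C_{ij}$ be linearly independent over the rationals. Consider the vertices of (1.1) which are optimum for some $\pi$ that is constant on each group. The number of them in which the trees rooted in some one group contain at least $h$ centres is $O(n^{m-h})$. Moreover, at most $8^m$ vertices are optimum for any one $\pi$.*

*Proof.* The tight cells form a forest, so fewer than $2m$ of them belong to users with several tight cells. An optimum vertex is determined by which of these cells it uses and by its roots. This proves the last assertion.

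Let $x$ be a vertex to be counted, and call the group in question group 0. Let $S_g$ be the set of centres in trees rooted in group $g$, and let $\pi_g$ be the common value of $\pi$ on that group. Since total production is fixed, we may take $\pi_0=0$. Fix a number $M$, rationally independent of the costs, so large that every vertex being counted is optimum for some such $\pi$ with all $\pi_g<M$.

Form a graph $H$ on the centres, the users and the groups. Its edges are:

— the tight cells;

— an edge from each free centre to its group;

— an edge from group $g$ to group 0 whenever $\pi_g=M$.

A cycle in $H$ would contain a cell and give a rational relation among the costs and $M$. Thus $H$ is always a forest.

The positive cells of $x$ and the edges from roots to their groups form $r$ components, one for each group. Any further edges form a forest on these components, and each represents an inequality that holds with equality. A small translation of the values $p,v,\pi$ in each component makes all these inequalities strict. We may therefore start without further edges.

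Raise the values $p,v,\pi$ at equal speed in all components not connected to group 0. Stop each component when a new edge connects it to group 0. The plan $x$ remains optimum, and the bound $M$ ensures that every component stops. If the new edge is a cell, its user belongs to the component being stopped.

Record the sets $S_g$ for $g\ne0$, their roots, and the $r-1$ new edges. Record also the positive cells of every user in these components which has several suppliers or lies on a new edge. As in (2.3), at most $m-|S_0|\le m-h$ users occur. There are therefore $O(n^{m-h})$ records. It suffices to show that a record determines the final $\pi$.

Let $x,x'$ have the same record. Let $\delta$ denote the final values for $x'$ minus those for $x$. Suppose that the maximum $\mu$ of $\delta$ over centres and groups is positive. The function $\delta$ is constant along recorded edges. These edges connect each group $g\ne0$, and each centre outside $S_0$, either to a centre of $S_0$ or to group 0, where $\delta=0$. Hence

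$$W=\{i\in S_0:\delta_i=\mu\}$$

is nonempty.

No centre of $W$ is a root of $x'$, since such a root has $p'_i=0\le p_i$. If $V$ is the set of users receiving something from $W$ in $x'$, then

$$\sum_{i\in W}a_i\le\sum_{j\in V}b_j. \tag{2.7}$$

Let $j\in V$, with $x'_{ij}>0$ and $i\in W$, and let $x_{uj}>0$. We have

$$C_{uj}+p_u\le C_{ij}+p_i,\qquad C_{ij}+p'_i\le C_{uj}+p'_u .$$

It follows that $\delta_u=\mu$ and that $(u,j)$ is tight for $p'$. In $x'$ the user $j$ belongs to the component of group 0, so it lies on no new edge. Therefore $x'_{uj}>0$, and $u\in W$.

Thus in $x$ the users of $V$ are supplied entirely by $W$. This gives the reverse of (2.7), contradicting (a). Hence $\delta\le0$, and by symmetry $\delta=0$. ∎

**Theorem 2.3.** *Let $m$ be fixed and let there be $k$ funds.*

*1) If the vectors $e_i$ take at most $r\le m$ different values, then $K=O(n^{m-\lceil m/r\rceil})$.*

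*2) For arbitrary vectors $e_i$, we have $K=O(n^{2km/(2k+1)})$.*

*Proof.* Perturb the data so that Lemma 2.5 applies. Each linear piece of $\varphi$ comes from a vertex of (1.1).

For 1), group the centres by their vectors $e_i$. In every vertex, the trees rooted in some group contain at least $\lceil m/r\rceil$ centres.

For 2), let every centre be its own group, and put $h=\lfloor m/(2k+1)\rfloor$. By the lemma, $O(n^{m-h-1})$ of the relevant vertices have a tree with more than $h$ centres.

Consider any other relevant vertex. The set of $\lambda\in\mathbb R^k$ for which it is optimum is a polyhedron. By (2.1) and (2.2), each nonconstant defining inequality compares $\lambda\cdot(e_s-e_t)$ with the length of a connecting path meeting at most two trees. Such a path has fewer than $2h$ users.

A minimal face of the polyhedron is an affine subspace determined by at most $k$ of these paths. There are $O(n^{2kh})$ possible subspaces. Fix one point in each; at most $8^m$ vertices are optimum there. Both $m-h-1$ and $2kh$ are at most $2km/(2k+1)$. ∎

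By Theorem 2.2, part 1 is sharp when $k\ge r-1$. For $k\ge2$ and unrestricted investment vectors, the exact exponent remains open.

We return to one fund. The requirements in Theorem 2.2 span many orders of magnitude, and the capacities are fitted closely to them. Random errors in the capacities alone rule out such long runs on average.

**Theorem 2.4.** *Let $C$, $e$ and $b$ be arbitrary. Let the positive capacities be independent and uniform on intervals of length $\sigma$, and suppose that always $\sum b_j<\sum a_i\le A$. With lexicographic tie-breaking, the expected number of steps needed to trace all of $z$ is at most $2m^3nA/\sigma$.*

*Proof.* The order of the ratios does not depend on the capacities, so we may assume (b). Every step of the full run ends by emptying a cell or by filling its final centre.

First count the steps which empty a given cell $(i,j)$ and whose path continues through a given cell $(u,j)$. Remove the sign restrictions on $x_{ij}$ and $x_{uj}$. The feasible set remains bounded. Its optimality conditions are (2.1), with these two cells required to be tight, so Lemma 2.2 still applies. As $\lambda$ increases, the optimum solutions trace a polygonal line $\Gamma$, each side of which is a shift along a path with $e_s>e_t$.

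Let $l(i)$ be the index with $e_i=E_{l(i)}$. A shift of amount $\theta$ increases $\sum_i l(i)X_i$ by at least $\theta$. The spare capacities are nonnegative and have a fixed sum of at most $A$, so this expression varies by at most $(m-1)A$. The total variation of $x_{ij}$ along $\Gamma$ is therefore at most $(m-1)A$.

During a step being counted, both cells are tight. The step thus lies in a side of $\Gamma$ on which $x_{ij}$ is strictly monotone and takes the value zero. Different steps lie in different sides.

Replacing $(a_i,a_u)$ by $(a_i+\xi,a_u-\xi)$ merely translates $\Gamma$, by $\xi$ in $x_{ij}$ and by $-\xi$ in $x_{uj}$. With $a_i+a_u$ and the other capacities fixed, the integral of the number of these steps over $a_i$ is consequently at most $(m-1)A$. The sum $a_i+a_u$ ranges over an interval of length $2\sigma$, and the joint density is $\sigma^{-2}$. The expected number of these steps is at most $2(m-1)A/\sigma$.

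Next count the steps which fill a given centre $t$. Remove the restriction $X_t\le a_t$. The resulting line $\Gamma$ does not depend on $a_t$. The quantities $X_i$ are nonnegative and have a fixed sum of at most $A$, so the total variation of $X_t$ is at most $(m-1)A$, as above.

The centre $t$ is free during each step being counted. Each such step therefore lies in its own side of $\Gamma$, on which $X_t$ strictly increases and takes the value $a_t$. Their expected number is at most $(m-1)A/\sigma$.

Summing over the $m(m-1)n$ triples $(i,u,j)$ and the $m$ centres proves the theorem. ∎

## 3. NUMERICAL EXAMPLE

Take the construction of Theorem 2.2 with $m=4$, $r=2$, $Q=1$ and $w_1=6$. Call the centres A, B, C and D. Their capacities are 100, 100, 21 and 15. Only B needs investment, at one unit per unit produced.

There are 14 users, listed in Table 1. A dash stands for a cost of 1000.

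*Table 1*

| Users | Requirement of each | Cost at A | Cost at B | Cost at C | Cost at D |
|---|---|---|---|---|---|
| 1, 2, 3 | 6 | 54, 60, 66 | – | 0 | – |
| 4, 5, 6 | 6 | – | 27, 33, 39 | 0 | – |
| 7, 8, 9 | 6 | 51, 57, 63 | – | – | 0 |
| 10, 11, 12 | 6 | – | 24, 30, 36 | – | 0 |
| 13, 14 | 1 | – | – | 1, 2 | 0 |

For $0<\lambda\le100$, the prices of A and B are $0$ and $\lambda$. Centre C can supply three and a half large users, so its price is the fourth largest of $54,\ 60,\ 66,\ 27+\lambda,\ 33+\lambda,\ 39+\lambda$. Likewise, the price of D is the third largest of $51,\ 57,\ 63,\ 24+\lambda,\ 30+\lambda,\ 36+\lambda$.

Users 13 and 14 change supplier whenever $p_D-p_C$ passes through 1 and 2 respectively. Table 2 gives the outcome.

*Table 2*

| Range of $\lambda$ | $p_C$ | $p_D$ | Small users move at $\lambda$ | Successive investments |
|---|---|---|---|---|
| 0–15 | $39+\lambda$ | 51 | 10, 11 | 35, 34, 33 |
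| 15–21 | 54 | $36+\lambda$ | 19, 20 | 29, 28, 27 |
| 21–27 | $33+\lambda$ | 57 | 22, 23 | 23, 22, 21 |
| 27–33 | 60 | $30+\lambda$ | 31, 32 | 17, 16, 15 |
| 33–39 | $27+\lambda$ | 63 | 34, 35 | 11, 10, 9 |
| 39–100 | 66 | $24+\lambda$ | 43, 44 | 5, 4, 3 |

Lowering the fund from 35 to 3 passes through 17 linear pieces and takes at least 17 steps. The large users make $p_D-p_C$ oscillate, and every oscillation moves all the small users. With more users of both kinds, the number of pieces grows as $n^2$. Each further pair of centres contributes another factor of order $n$, and Theorem 2.1 shows that no choice of specific investments gives faster growth.

## BIBLIOGRAPHY

1. Altăr, M. *An algorithm for solving some problems connected with the optimum use of the investment fund in an industrial branch.*
2. Holzhauser, M., Krumke, S. O. and Thielen, C. *On the complexity and approximability of budget-constrained minimum cost flows.* arXiv:1607.02282, 2016.
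3. *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations.* arXiv:2612.15390, 2026, and the work of OpenAI (2026) cited there.
4. Gass, S. and Saaty, T. *The computational algorithm for the parametric objective function.* Naval Research Logistics Quarterly 2, 1955, p. 39–45.
5. Zadeh, N. *A bad network problem for the simplex method and other minimum cost flow algorithms.* Mathematical Programming 5, 1973, p. 255–266.
6. Carstensen, P. J. *Complexity of some parametric integer and network programming problems.* Mathematical Programming 26, 1983, p. 64–75.
7. Ruhe, G. *Complexity results for multicriterial and parametric network flows using a pathological graph of Zadeh.* Zeitschrift für Operations Research 32, 1988, p. 9–27.
8. Develin, M. and Sturmfels, B. *Tropical convexity.* Documenta Mathematica 9, 2004, p. 1–27.
9. Brunsch, T., Cornelissen, K., Manthey, B., Röglin, H. and Rösner, C. *Smoothed analysis of the successive shortest path algorithm.* SIAM Journal on Computing 44, 2015, p. 1798–1819.
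10. Seidel, R. *The upper bound theorem for polytopes: an easy proof of its asymptotic version.* Computational Geometry 5, 1995, p. 115–116.
11. Postnikov, A. *Permutohedra, associahedra, and beyond.* International Mathematics Research Notices, 2009, p. 1026–1106.

**LE NOMBRE D'ÉTAPES DE L'ALGORITHME D'ALTĂR DANS LE CAS LE PLUS DÉFAVORABLE**

Pour $m$ centres et $n\ge m$ bénéficiaires, l'algorithme, muni d'une règle lexicographique, s'arrête après au plus $(cn/m)^{\lfloor m/2\rfloor}$ étapes. Pour $n\ge6m$, seule la constante $c$ peut être améliorée.

**ЧИСЛО ШАГОВ АЛГОРИТМА АЛТЭРА В ХУДШЕМ СЛУЧАЕ**

Для $m$ центров и $n\ge m$ потребителей алгоритм с лексикографическим правилом выбора делает не более $(cn/m)^{\lfloor m/2\rfloor}$ шагов. При $n\ge6m$ улучшить можно лишь постоянную $c$.
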